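# THE EXACT HETEROGENEITY THRESHOLD FOR BLOCKWISE ADAM: $1+2\sqrt2/3$ ON BLOCK-SEPARABLE STRONGLY CONVEX AVERAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a finite sum with Lipschitz component gradients, a strongly convex average $f$, and strong growth $n^{-1}\sum_i\|\nabla f_i\|^2\le C\|\nabla f\|^2$. At fixed memory $0\le\beta_1\le\beta_2<1$ and with diminishing steps, cyclic Adam was recently shown to converge for $C<2$ if $f$ is separable, or if all coordinates share one second moment. These are the extreme cases of one setting, which underlies Adam-mini: the average splits over blocks of coordinates, and each block has its own second moment. We show that the threshold two fails between the extremes. Over all numbers and sizes of blocks, convergence is guaranteed exactly when
$$C\le 1+\tfrac{2\sqrt2}{3}=1.9428\ldots$$
The divergent instances have diagonal quadratic averages and coupled components that need not be convex. On them the finest and the coarsest partitions converge, while an intermediate partition diverges from distant starting points. The matching guarantee rests on a geometric fact: in the length element $\|\nabla F\|^2ds$, shortest paths leaving a sublevel set of a smooth strongly convex $F$ stay within angle $\arcsin(1/3)$ of the gradient. For ordinary Adam with a positive denominator constant and Hessian blocks of size at most $J$, the threshold is $1+\Theta(1/J)$, whatever the number of blocks and the conditioning.

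## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) stores one second moment per coordinate. Blockwise variants store one per group of coordinates, and Adam-mini (Zhang et al., 2025) matches the groups to the nearly block-diagonal Hessian of a neural network. On a finite sum $f=n^{-1}\sum_i f_i$, all these methods can fail when the component gradients disagree. We measure disagreement by the constant in
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le C\|\nabla f(x)\|^2\qquad\text{for all }x.\tag{1}$$

Anonymous (2026), cited below as [A], proved that no $C>1$ is safe for Adam on general strongly convex averages. That paper also gave two remedies. Assume Lipschitz component gradients, a strongly convex average and $\beta_1\le\beta_2<1$. Then cyclic Adam with diminishing steps converges for $C<2$ if the average is separable [A, Theorem 7(ii)], or if one second moment is shared by all coordinates [A, Theorem 12]. In both cases two is sharp.

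Each remedy normalizes together the coordinates that interact in $f$. This suggests that the threshold stays at two whenever the normalization blocks match the Hessian blocks. We show that it does not, and we determine how much of it survives. Put
$$C_\star=1+\frac{2\sqrt2}{3}.$$

**Contributions.** All results use the assumptions just listed.

- **Convergence up to $C_\star$** (Section 3). Blockwise Adam converges on every block-separable average with $C\le C_\star$. The number, size and conditioning of the blocks are unrestricted.
- **Divergence above $C_\star$** (Section 4). For every $C>C_\star$ and every memory pair, cyclic blockwise Adam diverges on some sum with a diagonal quadratic average. The instance has many large blocks, and its components need not be convex. Enough copies of any one Hessian block that is not a multiple of the identity already allow divergence below two.
- **Ordinary Adam** (Section 5). With Hessian blocks of size at most $J$, and with $\epsilon>0$ or $\beta_1=\beta_2$, the threshold lies between $1+1/(4J)$ and $1+12/(J+3)$. Tridiagonal Hessians of unbounded size have threshold one.

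**Table 1:** Thresholds on $C$ under cyclic order. Components may be coupled and nonconvex.

| Second moments | Average | Threshold | Source |
|---|---|---|---|
| One per coordinate | separable | $2$ | [A] |
| One in total | arbitrary | $2$ | [A] |
| One per block | block-separable | $1+2\sqrt2/3$ | Theorems 1, 2 |
| One per coordinate ($\epsilon>0$ or $\beta_1=\beta_2$) | blocks of size $\le J$ | $1+\Theta(1/J)$ | Theorem 4 |
| One per coordinate | tridiagonal quadratic | $1$ | Theorem 4(ii) |

**The mechanism.** A block with mean gradient $g$ can be steered slowly in any direction by inputs whose second moment is about $2\|g\|^2$. Along a path, the first correction to this cost is the line integral of $2\|g\|g$. In one dimension this field has a potential, so the correction cancels on closed paths. In higher dimensions it has circulation, and a block can run a cycle at an average ratio below two. A lone block cannot use this saving, because (1) must hold at every point of the cycle. Many blocks running out of phase can, because (1) constrains only their total.

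## 2 SETUP

A finite sum on $\mathbb R^p$ is *regular* if every $\nabla f_i$ is globally Lipschitz and $f$ is strongly convex. We write $g=\nabla f$ and $x_*$ for the minimizer. The coordinates are partitioned into blocks $B$, and
$$S_B(x)=n^{-1}\sum_i\|\nabla_Bf_i(x)\|^2.$$
The average is *block-separable* if $f(x)=\sum_BF_B(x_B)$. As in [A], the components need not be separable or convex.

**Blockwise Adam.** Let $q=\beta_1$ and $b=\beta_2$, with $0\le q\le b<1$ throughout. Starting from zero moments, sample $t$ evaluates $G_t=\nabla f_{i_t}(x_{t-1})$ and sets
$$m_t=qm_{t-1}+(1-q)G_t,\qquad v_{t,B}=bv_{t-1,B}+(1-b)\|G_{t,B}\|^2,$$
$$x_{t,B}=x_{t-1,B}-\frac{\eta_k}{n}\,\frac{\hat m_{t,B}}{\sqrt{\hat v_{t,B}}+\epsilon}.$$
Here $k$ is the epoch, $\epsilon\ge0$, $0/0=0$, and the hats denote raw or bias-corrected moments. Epoch $k$ starts at $X_k=x_{kn}$ and visits each component once.

Singleton blocks give ordinary Adam. For blocks of equal size, this is Adam-mini without weight decay, up to a rescaling of $\eta_k$ and $\epsilon$. Jensen's inequality and $q\le b$ give $\|m_{t,B}\|^2\le\frac{1-q}{1-b}v_{t,B}$. Hence every update direction has norm at most a constant $R=R(p,q,b)$.

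**Convergence and divergence.** A positive schedule is *diminishing* if $\eta_k\to0$ and $\sum_k\eta_k=\infty$. The method *converges* if $x_t\to x_*$ from every start, for either bias convention, in both of these protocols:

- (a) cyclic order, with any diminishing schedule;
- (b) arbitrary epoch permutations, with any diminishing schedule satisfying $\eta_{k+1}/\eta_k\to1$.

The method *diverges* if there are a nonempty open set $\Omega$ and a constant $R_0$ with the following property. Take any $\epsilon\ge0$, either bias convention, and any bounded positive schedule with $\sum_k\eta_k=\infty$. Then the cyclic run from $r\bar x$ satisfies $\|x_t\|\to\infty$ whenever $\bar x\in\Omega$ and $r\ge R_0(\sup_k\eta_k+\epsilon)$.

## 3 CONVERGENCE FROM SHORTEST PATHS

For $\kappa\ge1$ define
$$c_\kappa=\sqrt{1-\frac19\Big(\frac{\kappa-1}{\kappa+1}\Big)^2},\qquad C_\kappa=1+c_\kappa .$$
Then $C_1=2$, and $C_\kappa$ decreases strictly to $C_\star$ as $\kappa\to\infty$.

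**Theorem 1 (Blockwise convergence).** *Let a regular sum have a block-separable average, and let each $F_B$ be $\mu_B$-strongly convex with $\kappa\mu_B$-Lipschitz gradient. If (1) holds with $C<C_\kappa$, blockwise Adam converges for every $\epsilon\ge0$. In particular, it converges on every regular sum with a block-separable average and $C\le C_\star$.*

For scalar blocks, [A] uses a potential with derivative $|F'|F'$. The vector analogue $\|\nabla F\|\nabla F$ is generally not a gradient. The next result supplies a gradient field that is close to it, uniformly in the dimension and the conditioning.

**Proposition 1 (A potential aligned with the gradient).** *Let $F:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient and minimizer $0$. Fix $e\ge0$, and put $\gamma=\|\nabla F\|$ and $\nu=\gamma^2+e\gamma$. There is a locally Lipschitz $W$ with $W(0)=0$ and $W(x)\ge\mu^2\|x\|^3/3$ such that, almost everywhere,*
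$$\|\nabla W\|\le\nu,\qquad\langle\nabla W,\nabla F\rangle\ge c_\kappa\,\nu\gamma .\tag{2}$$

*Proof idea.* Let $W$ be the distance from a small sublevel set in the length element $\nu\,ds$. Its gradient is $\nu T$, where $T$ is the unit tangent of a shortest path. Write $\hat g=\nabla F/\gamma$, $H=\nabla^2F$ and $c=\langle T,\hat g\rangle$. For $e=0$ the geodesic equation gives
$$\gamma c'=2\hat g^\top H\hat g-3c\,\hat g^\top HT+T^\top HT .$$
When $9c^2\le8$, the right side is nonnegative for every $H\succeq0$. The cosine starts at one, so it never falls below $2\sqrt2/3$ (Appendix B.1). □

Adam's average update pairs with this potential to give at least $\|g_B\|^2-S_B/C_\kappa$ in block $B$. Summing over the blocks leaves a positive margin when $C<C_\kappa$ (Appendix B.2).

## 4 DIVERGENCE BETWEEN THE TWO SAFE PARTITIONS

**Theorem 2 (Sharpness of $C_\star$).** *Fix a memory pair and $C>C_\star$. There are a partition into blocks of equal size and a regular sum satisfying (1), with a diagonal quadratic average, on which blockwise Adam diverges.*

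The method is equivariant under rotations within blocks, so the Hessian blocks can also be taken dense.

**Construction.** For $\|U\|<1$ define the *price*
$$\mathcal P(g,U)=\frac{2\|g\|\,(\|g\|-\langle g,U\rangle)}{1-\|U\|^2}.\tag{3}$$
A two-valued input stream with mean $g$ can approximate the average update $U$ at a second moment close to $\mathcal P(g,U)$. Rapidly oscillating components realize such streams as true gradients (Appendix C.1). It then suffices to find one closed path $y$ in a single block with
$$\oint\mathcal P(g,-y')\,dt<C\oint\|g\|^2dt .$$

Our path uses widely separated curvatures. It switches stiff coordinates on and off at negligible cost, and its gradient entries grow geometrically. The path closes when its velocity profile is orthogonal to $(r^{2j})_{j\ge0}$, while its gradient profile is $(r^j)_{j\ge0}$. The resulting price ratio is one plus the cosine between these two sequences. That cosine tends to $2\sqrt2/3$ as $r\uparrow1$ (Appendix C.3).

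Large blocks and poor conditioning are used only to approach $C_\star$. Neither is needed to fall below two.

**Theorem 3 (Only isotropic blocks keep the threshold two).** *Fix a memory pair and a matrix $A_0\succ0$. Consider regular sums with average $\frac12\sum_Bx_B^\top A_0x_B$ and any number of blocks. If $A_0$ is a multiple of the identity, blockwise Adam converges whenever $C<2$. Otherwise it diverges on some such sum with $C<2$.*

**Corollary 1 (One problem, three partitions).** *For every memory pair there is a regular sum on which, under cyclic order and diminishing steps, ordinary Adam and Adam with one shared second moment converge from every start, while Adam with an intermediate partition diverges.*

To see this, apply Theorem 2 with $C_\star<C<2$. The average is separable, so both theorems of [A] stated in Section 1 apply.

## 5 HESSIAN BLOCKS LARGER THAN THE NORMALIZATION BLOCKS

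Ordinary Adam splits each Hessian block into single coordinates. The loss in the threshold depends only on the number of pieces.

**Theorem 4 (Bounded interaction).** *Fix a memory pair.*

*(i) Let a regular sum have average $f=\sum_PF_P(x_P)$, where the sets $P$ are disjoint and each is a union of at most $J$ normalization blocks. If $\epsilon>0$ or $q=b$, and (1) holds with $C<1+1/(4J)$, then blockwise Adam converges.*

*(ii) For $J\ge2$ and $C>1+12/(J+3)$, ordinary Adam diverges on some regular sum on $\mathbb R^J$ that satisfies (1) and has a tridiagonal quadratic average.*

*Proof idea.* For (i), we integrate over $\lambda$ the gap between $F_P$ and its largest $\lambda$-Lipschitz minorant. This gives a potential whose gradient is a multiple of $\nabla F_P$ plus a controlled error (Appendix B.3). For (ii), we place the head-and-tail ray of [A] on a path graph (Appendix C.4). □

Divergence at $1+O(1/J)$ in dimension $J$ is already in [A, Theorem 4], with positive-definite components. The new points are the matching guarantee for any number of Hessian blocks, and the fact that bandedness cannot replace block structure.

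## 6 RELATED WORK

**Heterogeneity and divergence.** Reddi et al. (2018) gave the classical counterexamples for Adam, and Heilman & Mohanty (2026) give online counterexamples for every memory pair. Zhang et al. (2022; 2026) prove convergence under growth conditions when $\beta_2$ is large relative to $n$. The closest work is [A], which established the fixed-memory threshold two. From it we take the moment inequalities, the comparison with frozen inputs and the trapping argument, all reproved in Appendix A. Our examples also use its long runs of one component and its phase-shifted copies of a curve. Partitions other than the two extremes are not treated there.

**Blockwise methods.** Zheng & Kwok (2019) and Xie et al. (2025) give nonconvex rates for blockwise adaptive methods. Balles et al. (2020) relate block-normalized descent to block-diagonal Hessians. Zhang et al. (2025) propose matching the partition to the Hessian. These works do not determine the admissible growth constant at fixed memory.

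**Tools.** Distances in a conformal metric are a classical device (Agmon, 1982), but we know of no earlier statement of the angle bound (2). The Lipschitz minorant is the Pasch–Hausdorff envelope (Rockafellar & Wets, 1998). Prescribing gradients through fast oscillation follows the ideas of Nash (1954) and Alberti (1991).

## 7 CONCLUSION

Matching the second moments to the Hessian blocks gives a threshold that is independent of dimension and conditioning. Its exact value is $1+2\sqrt2/3$, so the two remedies of [A] cannot be combined without loss. Our sharpness result uses cyclic order and allows nonconvex components. We leave open the thresholds for convex components and for random sampling.

## REFERENCES

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100:110–118, 1991.

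[A] Anonymous. Sharp heterogeneity barriers for Adam: Basis-aware convergence and high-dimensional divergence. Under review for ICLR 2027, 2026.

L. Balles, F. Pedregosa, and N. Le Roux. The geometry of sign gradient descent. *arXiv:2002.08056*, 2020.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. *arXiv:2607.03519*, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

S. Xie, M. A. Mohamadi, and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. In *ICLR*, 2025.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. In *NeurIPS*, 2022.

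Y. Zhang, C. Chen, Z. Li, T. Ding, C. Wu, D. P. Kingma, Y. Ye, Z.-Q. Luo, and R. Sun. Adam-mini: Use fewer learning rates to gain more. In *ICLR*, 2025.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. *arXiv:2603.02092*, 2026.

S. Zheng and J. T. Kwok. Blockwise adaptivity: Faster training and better generalization in deep learning. *arXiv:1905.09899*, 2019.

## GUIDE TO THE PROOFS

Appendix A reduces convergence to a pairing inequality. Appendix B builds the two potentials and proves Theorems 1 and 4(i). Appendix C turns velocity fields into finite sums and proves Theorems 2, 3 and 4(ii).

## A FROM PAIRINGS TO CONVERGENT TRAJECTORIES

### A.1 Window limits

Let $S\ge\|g\|^2$ and $\epsilon\ge0$. Call $U$ *$(g,S,\epsilon)$-feasible* if, for all vectors $h,l$ with $\langle h,l\rangle\ge0$,
$$\langle h+\epsilon l,U\rangle\ge\langle l,g\rangle-\sqrt{\|h\|^2-2\|g\|\langle h,l\rangle+S\|l\|^2}.\tag{4}$$
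This property is invariant under $(g,S,\epsilon)\mapsto(\lambda g,\lambda^2S,\lambda\epsilon)$ for $\lambda>0$.

Fix a run on a regular sum satisfying (1). Put $N_j=1$ in protocol (a) and $N_j=j$ in protocol (b).

**Lemma 1.** *There are integers $K_j$ with the following property. Let $r>0$, $k_j\ge K_j$ and $\Gamma_j:=\|g(X_{k_j})\|\ge r$. Then along a subsequence*
$$\frac{g(X_{k_j})}{\Gamma_j}\to\bar g,\qquad\frac{S_B(X_{k_j})}{\Gamma_j^2}\to\bar S_B,\qquad\frac{\epsilon}{\Gamma_j}\to\bar\epsilon,\qquad\frac{X_{k_j}-X_{k_j+N_j}}{N_j\eta_{k_j}}\to U .$$
*Every such "window limit" has $\|\bar g\|=1$ and $\sum_B\bar S_B\le C$. Moreover, $U_B$ is $(\bar g_B,\bar S_B,\bar\epsilon)$-feasible if $\bar g_B\ne0$, or $\epsilon>0$, or $q=b$.*

*Proof.* Choose $K_j\ge j$ so that the step ratios within the window lie in $1\pm1/j$. All four sequences are then bounded, and only feasibility needs proof. Fix a block and drop its subscript. Put $z_t=\sqrt{v_t}$ and $y_t=m_t/(z_t+\epsilon)$.

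*A pathwise moment bound.* Introduce three exponential averages started at zero:

- $\tilde m_t$ averages $G_t$ with parameter $b$;
- $u_t$ averages $\|G_t\|^2$ with parameter $q$;
- $\tilde v_t$ averages $v_t$ with parameter $q$.

Jensen's inequality gives $\|\tilde m_t\|\le z_t$ and $\|m_t\|^2\le u_t$. With $\vartheta=(b-q)/(1-b)\ge0$, the recursions give $u_t=(1+\vartheta)v_t-\vartheta\tilde v_{t-1}$. If $q=b$, then $\|y_t\|\le1$. Otherwise, whenever the denominators are positive,
$$\|y_t\|^2\le\frac{u_t+\epsilon^2}{v_t+\epsilon^2}\le1+\vartheta\log\frac{v_t+\epsilon^2}{\tilde v_{t-1}+\epsilon^2}\le1+\frac{\vartheta}{1-q}\log\frac{\tilde v_t+\epsilon^2}{\tilde v_{t-1}+\epsilon^2}.\tag{5}$$
The second step uses $1-1/s\le\log s$. The third uses concavity of the logarithm and $\tilde v_t=q\tilde v_{t-1}+(1-q)v_t$.

*Frozen inputs.* Consider $N$ epochs starting at $X_k$, with $N$ fixed and $k\to\infty$. Extend the labels cyclically to times $s\le0$, and feed the filters the inputs $\nabla_Bf_{i_s}(X_k)$ for all $s$. On the window, including its left endpoint, the resulting frozen values of $m,\tilde m,\sqrt v,\sqrt{\tilde v}$ differ from the actual ones by $o(1)$.

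Indeed, the input error at a fixed lag $\ell$ tends to zero and is $O(\ell+Nn)$, by Lipschitz continuity and the update bound. The filter weights decay geometrically, so dominated convergence applies, with Minkowski's inequality for the square roots. The inputs at times $s\le0$ have size $O(k)$ and exponentially small weight. Increase $K_j$ so that, for $N=N_j$, these errors and the input errors on the window are at most $1/j$.

The four frozen values have norm at most $\sqrt{nS}$, where $S=S_B(X_k)$. Any $2n$ consecutive labels contain a whole epoch, so the frozen $\tilde v$ is at least $(1-q)(1-b)b^{2n}S$. In protocol (a), the frozen values agree at the two ends of an epoch.

*Averaging.* Let $\mathbb E$ denote the average over the $j$-th window. A filter $a_t=\beta a_{t-1}+(1-\beta)c_t$ satisfies
$$\sum_t(a_t-c_t)=\frac{\beta}{1-\beta}(a_{\rm start}-a_{\rm end}).$$
After averaging, the boundary terms are negligible. In (a) this follows from periodicity, and in (b) from $N_j\to\infty$. Hence
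$$\mathbb Em/\Gamma_j\to\bar g_B,\qquad\liminf\mathbb Ez/\Gamma_j\ge\|\bar g_B\|,\qquad\mathbb Ez^2/\Gamma_j^2\to\bar S_B .$$

We also have $\limsup\mathbb E\|y\|^2\le1$. This is immediate for $q=b$. For $q<b$, either remaining hypothesis bounds $S+\epsilon^2$ away from zero. The ratio of the two endpoint values of $\tilde v+\epsilon^2$ is then bounded, and it tends to one in protocol (a). Summing (5) gives the claim.

Finally, $m=y(z+\epsilon)$ implies
$$\Big\langle h+\frac{\epsilon}{\Gamma_j}l,\mathbb Ey\Big\rangle=\Big\langle l,\frac{\mathbb Em}{\Gamma_j}\Big\rangle+\mathbb E\Big\langle y,h-\frac{z}{\Gamma_j}l\Big\rangle .$$
Bias correction and the step ratios multiply $y_t$ by $1+o(1)$, so $\mathbb Ey\to U_B$. Cauchy–Schwarz on the last term gives (4) in the limit. □

### A.2 A criterion for nonsmooth potentials

**Lemma 2.** *Let $\mathcal W(g,\epsilon)\subset\mathbb R^p$ be convex sets with closed graph. Assume that $\mathcal W(\lambda g,\lambda\epsilon)=\lambda^2\mathcal W(g,\epsilon)$ for $\lambda>0$, and that the elements have norm $O(\|g\|^2+\epsilon^2)$. Let $V\ge0$ be locally Lipschitz and coercive, vanish exactly at $x_*$, and satisfy $\nabla V(x)\in\mathcal W(g(x),\epsilon)$ almost everywhere. If $\langle w,U\rangle>0$ for every window limit and every $w\in\mathcal W(\bar g,\bar\epsilon)$, then $x_t\to x_*$.*

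*Proof.* We use two facts about locally Lipschitz functions (Clarke, 1983, Theorems 2.5.1 and 2.3.7). First, the generalized gradient $\partial V(x)$ is the convex hull of the limits of gradients taken outside any fixed null set. Thus $\partial V(x)\subset\mathcal W(g(x),\epsilon)$ for every $x$. Second, $V(x)-V(x')=\langle w,x-x'\rangle$ for some $w\in\partial V(\xi)$ with $\xi\in[x,x']$.

Fix $r>0$. We claim that for some $j$,
$$V(X_{k+N_j})\le V(X_k)-\frac{N_j\eta_k}{j}\|g(X_k)\|^2\quad\text{for all large $k$ with }\|g(X_k)\|\ge r.\tag{6}$$
Otherwise, choose for each $j$ a violating $k_j\ge K_j$ so late that the window moves the iterate by at most $1/j$. The mean value vectors $w_j/\Gamma_j^2$ are bounded. A subsequence gives a window limit and a vector $w\in\mathcal W(\bar g,\bar\epsilon)$ with $\langle w,U\rangle\le0$, a contradiction.

Now let $k$ run over the multiples of this $N_j$. The corresponding $\eta_k$ have infinite sum, so (6) forces $\|g(X_k)\|<r$ infinitely often. A late window that starts in this bounded set moves the iterate by $o(1)$, and every other late window decreases $V$. Therefore $\limsup V(X_k)\le\max_{\|g\|\le r}V$. The same bound holds for all sample iterates, since motion within a window is $o(1)$. Let $r\downarrow0$. □

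## B THE TWO POTENTIALS

### B.1 Proof of Proposition 1

First let $F$ be $C^\infty$, and let $D=\{F\le\min F+\sigma\}$ with $\sigma>0$. Define $W(x)$ as the infimum of $\int\nu\,ds$ over curves from $D$ to $x$. Changing $\nu$ inside $D$ does not affect $W$, so we may regard $\nu^2ds^2$ as a complete smooth Riemannian metric. For $x\notin D$, the infimum is attained by a geodesic that leaves $\partial D$ orthogonally and stays outside $D$.

Parametrize it by Euclidean arc length, with unit tangent $T$. The geodesic equation is $(\nu T)'=\nabla\nu$. Put
$$\hat g=\nabla F/\gamma,\qquad H=\nabla^2F,\qquad\beta=\frac{2\gamma+e}{\gamma+e}\in[1,2].$$
Since $\nabla\log\nu=\beta H\hat g/\gamma$,
$$\gamma T'=\beta(I-TT^\top)H\hat g,\qquad\gamma\hat g'=(I-\hat g\hat g^\top)HT .$$
So $c=\langle T,\hat g\rangle$ satisfies $\gamma c'=\operatorname{tr}(HM)$, where
$$M=\beta\hat g\hat g^\top+TT^\top-\tfrac{(1+\beta)c}{2}\big(\hat gT^\top+T\hat g^\top\big).$$

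Suppose $s=\sqrt{1-c^2}>0$. In an orthonormal basis of their plane, $\hat g=(1,0)$, $T=(c,s)$ and
$$M=\begin{pmatrix}\beta s^2&(1-\beta)cs/2\\(1-\beta)cs/2&s^2\end{pmatrix}.$$
Its eigenvalues are $\frac s2[(1+\beta)s\pm(\beta-1)]$. Let $h_\pm\in[\mu,\kappa\mu]$ be the values of the form $H$ on the corresponding unit eigenvectors. Then
$$\gamma c'=\frac s2(1+\beta)(h_++h_-)\Big[s+\frac{\beta-1}{\beta+1}\cdot\frac{h_+-h_-}{h_++h_-}\Big].$$
The bracket is at least $s-\frac13\frac{\kappa-1}{\kappa+1}$. Hence $c'\ge0$ whenever $|c|<c_\kappa$. Initially $c=1$, so $c\ge c_\kappa$ along the whole geodesic.

At a point $x\notin D$ where $W$ is differentiable, $\|\nabla W\|\le\nu$, and the derivative along the geodesic equals $\nu$. Thus $\nabla W=\nu T$, which gives (2) almost everywhere outside $D$.

For general $F$, apply this to mollifications $F_j$, with $\sigma=1/j$. They obey the same Hessian bounds, $\nabla F_j\to\nabla F$ uniformly, and the sets $D_j$ shrink to $\{0\}$. The functions $W_j$ are equi-Lipschitz on compact sets. A subsequence therefore converges locally uniformly to some $W$ with $W(0)=0$, and the gradients converge weak-$*$ on compact sets. One inequality in (2) is convex in $\nabla W$ and the other is linear, so both pass to the limit.

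Finally, $\nu_j\ge\mu^2\rho^2$ at distance $\rho$ from the minimizer of $F_j$. Integrating along any curve gives $W(x)\ge\mu^2\|x\|^3/3$ in the limit. □

### B.2 Proof of Theorem 1

**Lemma 3 (Tilted pairing).** *Let $0<c\le1$, $\Lambda=1+c$ and $\gamma=\|g\|>0$. If $\|T\|\le1$, $\langle T,g\rangle\ge c\gamma$, and $U$ is $(g,S,\epsilon)$-feasible, then*
$$\Big\langle\Big(\gamma^2+\frac{\epsilon\gamma}{\Lambda}\Big)T+\frac{\epsilon}{\Lambda}g,\;U\Big\rangle\ge\gamma^2-\frac S\Lambda .$$

*Proof.* Scale to $\gamma=1$, and apply (4) with $h=T$ and $l=(g+T)/\Lambda$. Put
$$a=\langle T,g\rangle,\qquad\rho=\langle l,g\rangle=\frac{1+a}{\Lambda}\ge1,\qquad\xi=\frac S\Lambda-1\ge-1 .$$
The radicand in (4) is
$$\|T\|^2-\frac{2(a+\|T\|^2)}{\Lambda}+\frac{S(1+2a+\|T\|^2)}{\Lambda^2}.$$
Since $S\ge1$, the coefficient of $\|T\|^2$ is at least $(1-1/\Lambda)^2\ge0$. Replacing $\|T\|^2$ by one bounds the radicand by $1+2\rho\xi\le(\rho+\xi)^2$. As $\rho+\xi\ge0$, the pairing is at least $\rho-(\rho+\xi)=1-S/\Lambda$. □

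Take $\Lambda=C_\kappa$. Apply Proposition 1 to each $F_B$, centered at its minimizer, with $e=\epsilon/\Lambda$. Set
$$V=\sum_BW_B+\frac\epsilon\Lambda\big(f-f(x_*)\big).$$
With $\nu_B=\|g_B\|^2+\epsilon\|g_B\|/\Lambda$, let $\mathcal W(g,\epsilon)$ consist of the vectors $\omega+\epsilon g/\Lambda$ such that
$$\|\omega_B\|\le\nu_B,\qquad\langle\omega_B,g_B\rangle\ge c_\kappa\nu_B\|g_B\|\qquad\text{for all }B.$$
These sets and $V$ meet the structural assumptions of Lemma 2.

Take a window limit and $w\in\mathcal W(\bar g,\bar\epsilon)$. Blocks with $\bar g_B=0$ have $w_B=0$. Lemmas 1 and 3 apply to all other blocks. Therefore
$$\langle w,U\rangle\ge\sum_B\big(\|\bar g_B\|^2-\bar S_B/\Lambda\big)\ge1-C/C_\kappa>0,$$
and Lemma 2 gives convergence. Every regular block-separable average has some finite $\kappa$, and $C_\kappa>C_\star$. This proves the last assertion. □

### B.3 Proof of Theorem 4(i)

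Fix one set $P$, write $F=F_P$, and translate its minimizer to zero. Use the norm $|x|_\infty=\max_B\|x_B\|$, whose dual is $|g|_1=\sum_B\|g_B\|$. Define
$$F^\lambda(x)=\min_y\{F(y)+\lambda|x-y|_\infty\},\qquad W=\int_0^\infty(F-F^\lambda)\,d\lambda .$$
The function $F^\lambda\le F$ is $\lambda$-Lipschitz in $|\cdot|_\infty$. By convexity, $F^\lambda(x)=F(x)$ for $\lambda\ge\gamma:=|\nabla F(x)|_1$. In particular $W(0)=0$. If $F$ is $\mu$-strongly convex, taking $y=0$ gives $W(x)\ge\mu^2\|x\|^3/8$.

For $\Lambda>\gamma$ we have $\Lambda F-W=\int_0^\Lambda F^\lambda d\lambda$ near $x$, and this integral is $\Lambda^2/2$-Lipschitz. So $W$ is locally Lipschitz. Letting $\Lambda\downarrow\gamma$ shows that, almost everywhere, the gradient of $W+J\epsilon F$ has the form
$$w=(\gamma+J\epsilon)g-\xi,\qquad|\xi|_1\le\gamma^2/2 .\tag{7}$$
Put $V=\sum_PW_P+J\epsilon(f-f(x_*))$, and define $\mathcal W$ by imposing (7) on each $P$.

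Consider a window limit and omit the bars. By Lemma 1, every block is feasible. Within $P$ put
$$\gamma_B=\|g_B\|,\qquad\sigma_B^2=S_B-\gamma_B^2,\qquad t_B=\frac{\gamma_B}{\gamma_B+\epsilon},\qquad\sigma^2=\sum_{B\subset P}\sigma_B^2 .$$
Using (4) first with $l=0$, and then with $(h,l)=(\gamma_Bg_B,g_B)$, gives
$$\|U_B\|\le1,\qquad\langle g_B,U_B\rangle\ge t_B(\gamma_B-\sigma_B).$$

Pad these lists with zeros to length $J$. Put $\Sigma=\sum_B(\gamma_B+\epsilon)=\gamma+J\epsilon$ and $Q=\Sigma\sum_Bt_B\gamma_B$. Cauchy–Schwarz gives $Q\ge\gamma^2$. The sequences $t_B^2$ and $\gamma_B+\epsilon$ are similarly ordered, so Chebyshev's sum inequality gives $\Sigma^2\sum_Bt_B^2\le JQ$. Hence
$$\langle w_P,U_P\rangle\ge Q-\sqrt{JQ}\,\sigma-\frac{\gamma^2}2\ge\frac{3Q}4-J\sigma^2-\frac{\gamma^2}2\ge\frac{\|g_P\|^2}4-J\sigma^2 .$$
The sum over $P$ is at least $1/4-J(C-1)>0$. Lemma 2 completes the proof. □

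## C DIVERGENT FINITE SUMS

### C.1 Realizing a velocity field at its price

Homogeneity below refers to positive scalings.

**Proposition 2.** *Let $f=\frac12x^\top Ax$ with $A\succ0$, where either $A$ is block diagonal or all blocks are singletons. Let $\mathcal O$ be an open cone on which every $x_B$ and every $g_B$ is nonzero. Let $U$ be a smooth $0$-homogeneous field on $\mathcal O$ with*
$$\|U_B\|<1\ \text{ for all }B,\qquad\sum_B\mathcal P(g_B,U_B)<C\|g\|^2.\tag{8}$$
*Let $\Phi$ be smooth, $1$-homogeneous and somewhere positive on $\mathcal O$. Suppose that $\mathcal K=\{\Phi\ge0\}$ meets the unit sphere in a compact set, and that $\langle\nabla\Phi,U\rangle<0$ on $\mathcal K$. Then for every memory pair there is a regular sum with average $f$, satisfying (1), on which blockwise Adam diverges.*

*Proof.* **Step 1: two inputs per block.** Put
$$\hat g_B=\frac{g_B}{\|g_B\|},\qquad\pi_B=\frac{\|g_B\|^2}{\mathcal P(g_B,U_B)}=\frac{1-\|U_B\|^2}{2(1-\langle\hat g_B,U_B\rangle)}\in(0,1).$$
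Expanding the square shows $\|U_B-\pi_B\hat g_B\|=1-\pi_B$. So there are smooth $0$-homogeneous unit vectors $w_B$ with
$$U_B=\pi_B\hat g_B+(1-\pi_B)w_B.\tag{9}$$
We will feed block $B$ an input near $g_B/\pi_B$ on a fraction $\pi_B$ of the samples, and a tiny multiple of $w_B$ on almost all the rest.

Regard $g_B$ as a vector in $\mathbb R^p$. In both cases of the hypothesis,
$$g_B=\psi_B\nabla\log\phi_B,\qquad\phi_B=x_B^\top A_{BB}x_B,\qquad\psi_B=\tfrac12\langle g_B,x_B\rangle .$$
Next put $\tilde\phi_0=\|x\|$ and $\tilde\phi_j=2\|x\|+x_j$ for $1\le j\le p$. The $j$-th unit vector equals $\nabla\tilde\phi_j-2\nabla\tilde\phi_0$. So, with $w=(w_B)_B$,
$$\|x\|\,w=\sum_{j=0}^p\tilde\psi_j\nabla\log\tilde\phi_j .$$
All the coefficients $\psi_B$ and $\tilde\psi_j$ are smooth and $2$-homogeneous.

**Step 2: oscillating components.** Choose a smooth $0$-homogeneous cutoff $0\le\chi\le1$ that equals one on $\mathcal K$ and whose support meets the sphere in a compact subset of $\mathcal O$. On this support the ratio in (8) is at most some $C'\in(1,C)$.

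Let $\varrho$ be a smooth probability density on $\mathbb R/\mathbb Z$ supported in $[-\sigma,\sigma]$, and put
$$a(\pi,\theta)=\pi^{-1}\int_0^\pi\varrho(\theta-u)\,du .$$
In $\theta$, this function has mean one and takes values in $[0,1/\pi]$, so its mean square is at most $1/\pi$. For $0<\tau\le1$ and an integer $N$ define
$$\xi(x,\theta)=\chi\sum_B\big[a(\pi_B,N\log\phi_B+\theta)-1\big]\psi_B\nabla\log\phi_B+\tau\chi\sum_{j=0}^p\big[1-\varrho(N\log\tilde\phi_j+\theta)\big]\tilde\psi_j\nabla\log\tilde\phi_j .$$

Each bracket has mean zero in $\theta$. Each summand therefore has the form $(\partial_\theta\Psi)(x,N\log\phi+\theta)\,\nabla\log\phi$. Here $\Psi$ is smooth, periodic in its second argument, $2$-homogeneous in its first, independent of $N$, and zero outside the support of $\chi$.

Let $h(x,\theta)$ be the sum of the functions $N^{-1}\Psi(x,N\log\phi+\theta)$, extended by zero. Then $\nabla_xh=\xi+O(\|x\|/N)$. For fixed $N$, homogeneity bounds the Hessian of $h$ on $\mathbb R^p\setminus\{0\}$, so $\nabla_xh$ is globally Lipschitz. Define
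$$f_i=f+h(\cdot,i/N)-\frac1N\sum_{j=1}^Nh(\cdot,j/N),\qquad i=1,\dots,N .$$
The average is exactly $f$. Since $\xi$ has mean zero in $\theta$ and $\|\partial_\theta\xi\|=O_\sigma(\|x\|)$ uniformly in $N$, Riemann sums give
$$\nabla f_i=g+\xi(x,i/N)+O_\sigma(\|x\|/N).$$

At $\tau=0$, block $B$ of $g+\xi$ is $(1+\chi(a-1))g_B$. Its mean square is at most $\|g_B\|^2/\pi_B$ on the support of $\chi$, and equals $\|g_B\|^2$ elsewhere. Hence, on all of $\mathbb R^p$,
$$\frac1N\sum_i\|\nabla f_i\|^2\le\big(C'+O_\sigma(\tau+1/N)\big)\|g\|^2 .$$

Fix $x\in\mathcal K$. Call $i$ *good* if, at $\theta=i/N$, every $\varrho$ in the second sum vanishes and every $a$ in the first equals $0$ or $1/\pi_B$. The other phases lie in at most $3p+1$ arcs of length $2\sigma$. For good $i$, up to an error $O_\sigma(\|x\|/N)$,
$$\nabla_Bf_i=g_B/\pi_B+\tau\|x\|w_B\qquad\text{or}\qquad\nabla_Bf_i=\tau\|x\|w_B .$$
The first case occurs for a fraction $\pi_B+O(\sigma+1/N)$ of the indices.

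Given $\delta>0$, choose $\sigma$ small, then $\tau$ small, then $N$ large. Then (1) holds. Uniformly on $\mathcal K$, at most $\delta N$ indices are not good, every good index has $\|\nabla_Bf_i\|\ge\tau\|x\|/2$, and (9) gives
$$\Big\|\frac1N\sum_{i\ \rm good}\frac{\nabla_Bf_i}{\|\nabla_Bf_i\|}-U_B\Big\|\le\delta.\tag{10}$$

**Step 3: the actual iterates.** List each component $L$ times in a row, so that $n=NL$. This preserves $f$ and (1). Put $\bar\eta=\sup_k\eta_k$, and suppose an epoch starts at $X\in\mathcal K$ with $\|X\|\ge R_1(\bar\eta+\epsilon)$.

An input at lag $j$ from any sample of this epoch was evaluated within distance $R\bar\eta(j+1)$ of $X$. All component gradients at $X$ are $O(\|X\|)$. At the $\ell$-th repetition of component $i$, geometric summation and Minkowski's inequality therefore give
$$\|\hat m_B-\nabla_Bf_i(X)\|+\Big|\sqrt{\hat v_B}+\epsilon-\|\nabla_Bf_i(X)\|\Big|\le K\big(b^{\ell/2}+1/R_1\big)\|X\|,$$
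with $K$ independent of $L$ and $R_1$. The term $b^{\ell/2}$ also covers zero initialization and bias correction, because $t\ge\ell$ and $q\le b$.

For good $i$, the update direction thus differs from the normalized gradient by $O((b^{\ell/2}+1/R_1)/\tau)$. Average over $\ell$, use (10), and bound the remaining updates by $R$. For large $L$ and $R_1$ we obtain
$$X_{k+1}=X_k-\eta_k\big(U(X_k)+E_k\big),\qquad\|E_k\|\le(R+\sqrt p+1)\delta .$$

By compactness, $\langle\nabla\Phi,U\rangle\le-\alpha<0$ and $\Phi\le K_\Phi\|x\|$ on $\mathcal K$. The epoch step has relative size at most $R/R_1$, and $\nabla\Phi$ is continuous and $0$-homogeneous near $\mathcal K$. If $\delta$ was chosen small and $R_1$ is large, then
$$\Phi(X_{k+1})\ge\Phi(X_k)+\alpha\eta_k/2 .$$
The condition $\Phi(X_k)\ge K_\Phi R_1(\bar\eta+\epsilon)$ implies the assumptions on the epoch start, and it is preserved. Thus $\Phi(X_k)\to\infty$ and $\|x_t\|\to\infty$. Take $\Omega=\{\Phi>1\}$ and $R_0=K_\Phi R_1$. □

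### C.2 From one closed path to many blocks

**Lemma 4.** *Let $A_0\succ0$ have size $d\ge2$. Suppose a closed Lipschitz path $y$, with $\operatorname{ess\,sup}\|y'\|<1$, satisfies*
$$\oint\big[\mathcal P(A_0y,-y')-C\|A_0y\|^2\big]dt<0.\tag{11}$$
*Then for every memory pair, blockwise Adam diverges on some regular sum that satisfies (1) and has average $\frac12\sum_Bx_B^\top A_0x_B$.*

*Proof.* A fine mollification preserves the speed bound and (11), by dominated convergence. Since $d\ge2$, a small translation then makes the smooth path avoid zero. Let $T$ be its period. Let $y_0$ be a circle about the origin in the first two coordinates, traversed once per period at speed $1/2$. Form the path with $M+1$ blocks
$$Y(t)=\big(y_0(t),\,y(t+T/M),\,y(t+2T/M),\dots,y(t+T)\big).$$
Riemann sums of the integrand in (11) converge uniformly in $t$, and the first block contributes $O(1)$. For large $M$, therefore,
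$$\sum_B\mathcal P(A_0Y_B,-Y_B')<C\sum_B\|A_0Y_B\|^2\qquad\text{for every }t .$$

Polar coordinates in the plane of $y_0$ define $\rho(x)>0$ and $\theta(x)\in\mathbb R/T\mathbb Z$ such that $z=x-\rho Y(\theta)$ has no component in that plane. On $\mathcal O=\{\|z\|<2\zeta\rho\}$ put
$$U=-Y'(\theta)-\zeta Y(\theta),\qquad\Phi=\rho-\frac{\|z\|^2}{\zeta^2\rho}.\tag{12}$$
For small $\zeta>0$, all blocks are nonzero on $\mathcal O$ and (8) holds, by continuity and homogeneity. Along $\dot x=-U$ we have $\dot\rho=\zeta$, $\rho\dot\theta=1$ and $\dot z=0$. Hence $\dot\Phi\ge\zeta$. The set $\{\Phi\ge0\}=\{\|z\|\le\zeta\rho\}$ meets the sphere compactly, so Proposition 2 applies. □

### C.3 Proof of Theorem 2

**A velocity profile.** For $0<r<1$, consider the unit vectors in $\ell_2$ with entries
$$a_j=\sqrt{1-r^2}\,r^j,\qquad\tilde a_j=\sqrt{1-r^4}\,r^{2j}\qquad(j\ge0).$$
Their inner product is
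$$c=\frac{\sqrt{(1-r^2)(1-r^4)}}{1-r^3}\longrightarrow\frac{\sqrt8}3\qquad(r\uparrow1).$$
Fix $r$ with $1+c<C$. The vector $u=(a-c\tilde a)/(1+c)$ is orthogonal to $\tilde a$, and
$$\|u\|^2=\frac{1-c}{1+c},\qquad\langle a,u\rangle=1-c,\qquad\mathcal P(a,u)=1+c .$$
Truncate $u$ to $0\le j\le m$ for a large $m$, and adjust $u_0$ slightly. This gives a finitely supported vector, still called $u$, with
$$\sum_jr^{2j}u_j=0,\qquad\|u\|<1,\qquad\mathcal P(a,u)<C .$$

**A finite list of states.** In $\mathbb R^d$, with unit vectors $e_j$, define for $1\le l\le d$
$$g^l=\sum_{j\le l}r^{-j}e_j,\qquad U^l=\sum_{j\le\min(l,\,d-m)}u_{l-j}e_j .$$
Then $\|U^l\|\le\|u\|$, and for every coordinate $j$,
$$U^l_j=0\ \ (l<j),\qquad\sum_{l=j}^dr^{2l}U^l_j=0.\tag{13}$$

Read the coordinates backward from $l$. Then $r^lg^l$ tends to $a/\sqrt{1-r^2}$ as $l\to\infty$, and $U^l$ equals $u$ for $m<l\le d-m$. The price is continuous and $2$-homogeneous in $g$. So the terms of
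$$\Delta_d=\sum_{l=1}^dr^{2l}\big[\mathcal P(g^l,U^l)-C\|g^l\|^2\big]$$
are uniformly bounded, and
$$\frac{\Delta_d}{d}\longrightarrow\frac{\mathcal P(a,u)-C}{1-r^2}<0 .$$
Fix $d\ge2$ with $\Delta_d<0$.

**A closed path through these states.** Let $Q$ be a large integer and $A_0=\operatorname{diag}(Q^{j-1/2})_{j\le d}$. The motion $\Pi_d$ uses velocity $-U^d$ for time $r^{2d}Q^{-d}$. For $l<d$, the motion $\Pi_l$ has four stages:

1. Use velocity $-U^l$ for time $r^{2l}Q^{-l}$.
2. Increase coordinate $l+1$ by $r^{-(l+1)}Q^{-(l+1/2)}$, at speed $1/2$.
3. Perform $\Pi_{l+1}$ exactly $Q$ times.
4. Decrease coordinate $l+1$ by the amount in stage 2, at speed $1/2$.

Call stages 2 and 4 *switches*. Let $y$ be the motion $\Pi_1$ started at $A_0^{-1}g^1$. The constants below do not depend on $Q$.

One run of $\Pi_j$ spends total time $r^{2l}Q^{-j}$ at velocity $-U^l$, for each $l\ge j$. By (13), it returns coordinate $j$ to its starting value. In between it moves that coordinate by $O(Q^{-j})$, which changes $(A_0y)_j$ by $O(Q^{-1/2})$. Outside the runs of $\Pi_j$, coordinate $j$ changes only through its paired switches. Thus $y$ is closed, and $A_0y$ stays bounded.

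While the velocity is $-U^l$, exactly the coordinates $2,\dots,l$ are switched on. So $A_0y=g^l+O(Q^{-1/2})$ there, and the total time in this state is $r^{2l}/Q$. The motion $\Pi_l$ is run $Q^{l-1}$ times, so all switches together take time $O(Q^{-3/2})$. Consequently
$$Q\oint\big[\mathcal P(A_0y,-y')-C\|A_0y\|^2\big]dt=\Delta_d+O(Q^{-1/2}),$$
which is negative for large $Q$. Lemma 4 completes the proof. □

### C.4 Proofs of Theorems 3 and 4(ii)

*Proof of Theorem 3.* The isotropic case is Theorem 1 with $\kappa=1$. Otherwise, work in an eigenbasis of $A_0$ with $\lambda_1\ne\lambda_2$. For $g=A_0y$,
$$\partial_1(\|g\|g_2)-\partial_2(\|g\|g_1)=(\lambda_1-\lambda_2)\frac{g_1g_2}{\|g\|}.$$
By Green's theorem, a suitably oriented small circle has $I=\oint\|g\|\langle g,dy\rangle<0$. Traverse it at constant speed $\upsilon$. By (3),
$$\oint\big[\mathcal P(g,-y')-2\|g\|^2\big]dt=\frac{2I+2\upsilon\oint\|g\|^2ds}{1-\upsilon^2},$$
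which is negative for small $\upsilon$. So (11) holds for some $C<2$, and Lemma 4 applies. □

*Proof of Theorem 4(ii).* In $\mathbb R^J$ let $e=(1,\frac12,\dots,\frac12)$ and $\bar g=(-1,a,\dots,a)$, with $a>2/(J-1)$. Then $\langle e,\bar g\rangle>0$. Writing $e_j$ for the entries of $e$, define a symmetric tridiagonal $A$ by
$$x^\top Ax=\sum_j\frac{\bar g_j}{e_j}x_j^2+K\sum_{j<J}\Big(\frac{x_j}{e_j}-\frac{x_{j+1}}{e_{j+1}}\Big)^2 .$$
The second form is nonnegative with kernel $\mathbb Re$, and the first is positive at $e$. Hence $A\succ0$ for large $K$, and $Ae=\bar g$.

Take the constant field $U=-\upsilon e$ with $0<\upsilon<1$. At $x=e$ its total price is
$$\frac2{1+\upsilon}+\frac{2(J-1)a^2}{1-\upsilon/2}.$$
As $\upsilon\uparrow1$ and $a\downarrow2/(J-1)$, its ratio to $\|\bar g\|^2$ tends to $(J+15)/(J+3)=1+12/(J+3)$. So for suitable $\upsilon$ and $a$, (8) holds on a narrow cone about $e$.

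Use $\Phi$ from (12), with $\rho=x_1$ and $z=x-\rho e$. Along $\dot x=-U$ we have $\dot\rho=\upsilon$ and $\dot z=0$, so $\dot\Phi\ge\upsilon$. Proposition 2 gives the divergent sum. □
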